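# Two-Sample Tests for Sparse Gaussian Means with Imperfectly Ordered Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests for sparse differences between two high dimensional means gain power when the data are transformed by a banded estimate of the precision matrix. Banding presupposes that the $p$ variables are listed in the right order. We study how accurate the order must be, for Gaussian populations with known variances and randomly located signals. We propose a test that counts large coordinates having no moderately large coordinate nearby. It uses no transformation and no covariance estimate, and needs only two observations per sample. For a bandable covariance whose inverse has an asymptotically constant diagonal, it attains the known-covariance detection boundary, even if each variable is displaced by $p^{o(1)}$ positions. For stationary noise and displacements up to $p^\lambda$, we derive a boundary that the test attains. Our main result is that no test improves on this boundary when the noise is an autoregression with nonnegative partial correlations and the total sample size is $o(\log p)$. In that setting dependence does not lower the boundary once $\lambda\ge\rho^2$, where $\rho$ is the largest correlation. For very sparse signals it does so for every smaller $\lambda$.

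## 1. Introduction

In genomic studies, thousands of correlated variables are often measured on a handful of subjects. Let $X_{i1},\dots,X_{in_i}$, $i=1,2$, be independent samples from $p$-dimensional distributions with means $\mu_i$ and covariances $\Sigma_i$. We wish to test
$$H_0:\mu_1=\mu_2\quad\text{versus}\quad H_1:\mu_1\ne\mu_2 .$$
Write $n=n_1n_2/(n_1+n_2)$ and $\Sigma=n(\Sigma_1/n_1+\Sigma_2/n_2)$. Suppose that the means differ by $\sqrt{2r\log p/n}$ in a fraction $p^{-\beta}$ of the coordinates, where $1/2<\beta<1$. For Gaussian data with $\Sigma=I_p$, Ingster (1997) and Donoho and Jin (2004) showed that detection is possible above the curve
$$r=\varrho(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&3/4<\beta<1,\end{cases}$$
and impossible below it.

Hall and Jin (2010) discovered that known correlation helps. If $\Sigma$ is bandable and the diagonal entries of $\Sigma^{-1}$ are close to $\omega$, a linear transformation lowers the boundary to $\varrho(\beta)/\omega$. Cai, Liu and Xia (2014) used an estimated transformation in a max-norm test. Chen, Li and Zhong (2014) combined a banded estimate of $\Sigma^{-1}$ with multi-level thresholding. For sub-Gaussian data and $p=n^{1/\theta}$ they obtained a boundary that exceeds $\varrho(\beta)/\omega$ when $\beta<(3-\theta)/4$. They concluded that thresholding has to be accompanied by the transformation if the dependence is to be exploited.

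Their conditions and their estimator rely on the order of the variables. In their breast cancer study, the order is supplied by the positions of the genes on a chromosome. Such an order places correlated variables in the same region, but not necessarily side by side. We ask how far the gain from dependence extends when the order is only roughly right and the samples are too small to repair it.

We allow each variable to be displaced by up to $\tau=p^{\lambda+o(1)}$ positions, and assume Gaussian data with known variances. We first show that thresholding alone can deliver the whole gain, provided that an exceedance is counted only when the coordinates around it are small. For stationary noise this test attains a boundary $\varrho^*(\beta,\lambda)$, which moves continuously from $\varrho(\beta)/\omega$ to $\varrho(\beta)$ as $\lambda$ grows. We then prove a matching lower bound over all tests, for autoregressions with nonnegative partial correlations and $n_1+n_2=o(\log p)$. The covariance used in the simulations of Chen, Li and Zhong (2014) is of this kind.

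Unknown permutations of correlated data also arise in the broken sample and database alignment problems (Bai and Hsing, 2005; Dai, Cullina and Kiyavash, 2019; Gong, Wu and Xu, 2026). There the aim is to detect the dependence or to recover the permutation, whereas here both are nuisances. Our statistic is related to the counting of clusters of exceedances by runs (Smith and Weissman, 1994). Hall and Jin (2008) also compared neighbouring coordinates, by differencing, under strong dependence and a known order. Our lower bound borrows the idea of a blanket of indistinguishable points from the theory of privacy amplification by shuffling (Balle et al., 2019).

Section 2 introduces the test and Section 3 derives its boundary. Section 4 gives the lower bound and an explicit formula. Section 5 works out an example, and Section 6 discusses the limitations. The proofs are in the Appendix.

## 2. Isolated Exceedance Test

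All limits are taken as $p\to\infty$, and the sample sizes may stay fixed. We use the following conditions.

**(C1)**: Both populations are Gaussian and $n_1,n_2\ge2$. The matrix $\Sigma=(\sigma_{ij})$ has unit diagonal and eigenvalues in $[\epsilon_0,\epsilon_0^{-1}]$ for a fixed $\epsilon_0>0$.

**(C2)**: Under $H_1$, $\sqrt n(\mu_{1k}-\mu_{2k})=\sqrt{2r\log p}\,\zeta_k$, where the $\zeta_k$ are independent Bernoulli$(p^{-\beta})$ variables, independent of the noise. The parameters $r>0$ and $\beta\in(1/2,1)$ are fixed.

**(C3)**: $\sigma_{ij}=\gamma_{\pi(i)\pi(j)}$ for a correlation matrix $\Gamma=(\gamma_{ij})$ and an unknown permutation $\pi$ of $\{1,\dots,p\}$ with $\max_i|\pi(i)-i|\le\tau$. The integer $\tau\in[1,p]$ satisfies $\log\tau/\log p\to\lambda\in[0,1]$.

Put $L=\sqrt{2\log p}$ and
$$Y=\sqrt n(\bar X_1-\bar X_2),\qquad Y^*=\sqrt{\frac{n}{2n_1}}(X_{11}-X_{12})+\sqrt{\frac n{2n_2}}(X_{21}-X_{22}).$$
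Under either hypothesis $Y^*$ is $\mathrm N(0,\Sigma)$, which is the null distribution of $Y$. Calibration by such contrasts goes back to Scheffé (1943); see Wang (2026) for a recent high dimensional use.

For a threshold $t$, a ceiling $u\in(0,t)$ and a window $w\ge0$, define
$$N(Y;t,u,w)=\sum_{k=1}^pI\bigl\{|Y_k|>tL,\ \ |Y_j|\le uL\text{ for all }0<|j-k|\le w\bigr\}.\tag{2.1}$$
A large noise value pulls the variables correlated with it away from zero, but a signal does not. The ceiling therefore removes noise exceedances more readily than signal exceedances. To apply it, we need not know which variables in the window are the correlated ones.

Let $\mathcal G$ be the set of triples in which $u<t$ are multiples of $2^{-\lfloor\log_2\log p\rfloor}$ in $(0,2]$, and $w$ is zero or a power of two not exceeding $8p$. The *isolated exceedance test* rejects $H_0$ if
$$\max_{(t,u,w)\in\mathcal G}\Bigl\{\sqrt{N(Y;t,u,w)}-\sqrt{N(Y^*;t,u,w)}\Bigr\}>\log^2p.\tag{2.2}$$
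It does not involve $\Gamma$, $\tau$, $\beta$ or $r$.

**Theorem 1.** Assume Condition (C1).

(a) The size of the test (2.2) tends to zero, uniformly in $\Sigma$.

(b) Assume also (C2), and (C3) with $\lambda=0$. Suppose that the $p\times p$ matrix $\Gamma$ satisfies $|\gamma_{ij}|\le C(1+|i-j|)^{-\alpha-1}$ for fixed $C,\alpha>0$, and that $(\Gamma^{-1})_{kk}\to\omega$ uniformly over $\log p\le k\le p-\log p$. If $r>\varrho(\beta)/\omega$, the power tends to one, uniformly in $\pi$.

This is the boundary that Hall and Jin (2010) found for a known covariance. It is reached here without any estimate of the precision matrix. The reason is that when the neighbours of $Y_k$ are all near zero, so is the best linear prediction of $Y_k$, whatever its coefficients may be.

## 3. Detection Boundary with an Imperfect Ordering

Among $p^\lambda$ noise coordinates, the largest is about $\sqrt\lambda L$. A wide window therefore forces the ceiling up to $u=\sqrt\lambda$. To quantify the effect we assume stationarity.

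**(C4)**: $\Gamma$ is the correlation matrix of a fixed stationary sequence indexed by $\mathbb Z$, and its spectrum lies in $[\epsilon_0,\epsilon_0^{-1}]$.

Write $\Omega=\Gamma^{-1}=(\omega_{ij})$, $\omega=\omega_{00}$ and $\rho=\max_{j\ne0}|\gamma_{0j}|$. For $t,u\ge0$, let
$$J_u(t)=\min\{y^T\Omega y:\ y\in\ell^2(\mathbb Z),\ y_0=t,\ |y_j|\le u\text{ for }j\ne0\}.\tag{3.1}$$
For $u>\sqrt\lambda$, this is the exponent of the null probability of an isolated exceedance. The function $J_u$ is convex and strictly increasing, with $t^2\le J_u(t)\le J_0(t)=\omega t^2$. Without the ceiling the unique minimizer is $y_j=t\gamma_{0j}$, so
$$J_u(t)=t^2\quad\text{if and only if}\quad\rho t\le u.\tag{3.2}$$
Define
$$\varrho^*(\beta,\lambda)=\min_{0\le s\le1-\beta}\Bigl\{J_{\sqrt\lambda}^{-1}(2s+2\beta-1)-J_{\sqrt\lambda}^{-1}(s)\Bigr\}^2.\tag{3.3}$$
Boundaries of this form are familiar for independent non-Gaussian noise (Cai and Wu, 2014). If $J_{\sqrt\lambda}(t)$ is replaced by $t^2$, the minimum is at $s=\min(\beta-1/2,1-\beta)$ and equals $\varrho(\beta)$. Hence $\varrho^*(\beta,0)=\varrho(\beta)/\omega$.

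The value $J_u(t)$ is convex and nonincreasing in $u$. It is continuous at $u=0$ because $y^T\Omega y$ is weakly lower semicontinuous. Consequently $\varrho^*(\beta,\lambda)$ is continuous in $\lambda$.

**Theorem 2.** Assume Conditions (C1)–(C4). If $r>\varrho^*(\beta,\lambda)$, the sum of the type I and II errors of the test (2.2) tends to zero, uniformly in $\pi$.

## 4. Lower Bound

Each count in (2.1) ignores the values of the coordinates below the ceiling, and these are nearly all of the data. We now show that no test can use them to lower the boundary, under one more condition.

**(C5)**: $\omega_{ij}\le0$ for $i\ne j$, and $\omega_{ij}=0$ for $|i-j|>q$, where $q\ge1$ is fixed.

Thus the noise is an autoregression in which any two variables have a nonnegative correlation given all the others.

**Theorem 3.** Assume Conditions (C1)–(C5), $\Sigma_1=\Sigma_2$ and $r<\varrho^*(\beta,\lambda)$. Consider tests that may know $\Gamma,\tau,\beta$ and $r$, and let the pooled mean $(n_1\mu_1+n_2\mu_2)/(n_1+n_2)$ be zero.

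(a) If $n_1+n_2=o(\log p)$, then for every test the maximum over $\pi$ of the sum of the type I and II errors is at least $1-o(1)$.

(b) For arbitrary sample sizes, the same holds for every test that uses the data only through $o(\log p)$ fixed linear combinations of the vectors $X_{ij}$.

Theorems 2 and 3 identify $\varrho^*(\beta,\lambda)$ as the exact minimax boundary in case (a). The test (2.2) uses two linear combinations, so it is also optimal within the class in (b).

The boundary can be expressed through regressions. Let $\xi$ be a centred Gaussian sequence with covariance $\Gamma$. For a finite set $A\subset\mathbb Z\setminus\{0\}$, put
$$\omega_A=1/\mathrm{Var}(\xi_0\mid\xi_j,\ j\in A),\qquad\mathrm{cap}(A)=\mathbf 1^T\Gamma_{AA}^{-1}\mathbf 1,$$
with $\omega_\emptyset=1$ and $\mathrm{cap}(\emptyset)=0$. The first quantity is the gain from adjusting for the variables in $A$. The second is the capacity of $A$, which measures the cost of raising a Gaussian field on $A$ (Bolthausen, Deuschel and Zeitouni, 1995). Let
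$$\Psi_\lambda(s)=\sup_A\ \omega_A\{s-\lambda\,\mathrm{cap}(A)\}.$$

**Theorem 4.** Under Conditions (C4) and (C5),
$$\varrho^*(\beta,\lambda)=\min_{0\le s\le1-\beta}\biggl\{\int_s^{2s+2\beta-1}\frac{dx}{2\sqrt{\Psi_\lambda(x)}}\biggr\}^2.\tag{4.1}$$
If $\lambda\ge\rho^2$, then $\varrho^*(\beta,\lambda)=\varrho(\beta)$ for every $\beta$. If $\beta\ge3/4$, the minimum is attained at $s=1-\beta$, and $\varrho^*(\beta,\lambda)<\varrho(\beta)$ if and only if $\lambda<\rho^2$.

In words, the gain $\omega_A$ remains available when the variables in $A$ cannot be located, at a charge of $\lambda\,\mathrm{cap}(A)$ in the exponent.

The gain does not come from learning the order. The proof of Theorem 3 takes $\pi$ uniform among the permutations that preserve consecutive blocks of length comparable to $\tau$. This $\pi$ has entropy $\{\lambda+o(1)\}p\log p$. Under $H_0$, its mutual information with the data is at most $-\frac12(n_1+n_2)\log\det\Sigma$, the divergence of the data from white noise. In case (a) this is $o(p\log p)$.

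Nor can a fixed linear transformation enhance the signal when $\tau\to\infty$. Let $\bar\Sigma$ be the average of $\Sigma$ over the same $\pi$. Its off-diagonal entries are $O(1/\tau)$, its absolute row sums are bounded, and its eigenvalues are at least $\epsilon_0$. Hence $(\bar\Sigma^{-1})_{kk}=1+O(1/\tau)$. Every fixed combination $v^TY$ with $v_k=1$ therefore has null variance at least $1-O(1/\tau)$ for some admissible $\pi$.

## 5. An Autoregressive Example

Let $\gamma_{ij}=\rho^{|i-j|}$ with $0<\rho<1$. Then (C4) and (C5) hold, and $\omega=(1+\rho^2)/(1-\rho^2)$. Writing $y^T\Omega y$ as $y_0^2$ plus the squared standardized innovations on either side of zero gives
$$J_u(t)=t^2+\frac{2(\rho t-u)_+^2}{1-\rho^2}.$$
Thus $J_{\sqrt\lambda}^{-1}(s)=\sqrt s$ for $s\le\lambda/\rho^2$, and otherwise
$$J^{-1}_{\sqrt\lambda}(s)=\frac{2\rho\sqrt\lambda}{1+\rho^2}+\sqrt{\frac1\omega\Bigl(s-\frac{2\lambda}{1+\rho^2}\Bigr)}.$$
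Table 1 evaluates the boundary at $\rho=0.6$, the value used by Chen, Li and Zhong (2014). Part of the gain survives displacements of $p^{\lambda}$ positions for every $\lambda<0.36$.

Table 1. Values of $\varrho^*(\beta,\lambda)$ for $\gamma_{ij}=0.6^{|i-j|}$.

| | $\lambda=0$ | $\lambda=0.05$ | $\lambda=0.1$ | $\lambda=0.2$ | $\lambda\ge0.36$ |
|---|---|---|---|---|---|
| $\beta=0.75$ | 0.118 | 0.138 | 0.170 | 0.222 | 0.250 |
| $\beta=0.90$ | 0.220 | 0.293 | 0.356 | 0.429 | 0.468 |

The example also shows that the order $\log p$ in Theorem 3(a) cannot be enlarged. Suppose that $\Sigma_1=\Sigma_2$ and $n_1+n_2\ge C\log p$ for a large $C=C(\rho)$. With probability tending to one, all pooled sample covariances are within $(\rho-\rho^2)/3$ of their true values. The order is then recovered up to reversal, and Theorem 2 gives the boundary $\varrho(\beta)/\omega$ for every $\lambda$.

## 6. Discussion

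For the Gaussian models considered here, the gain from dependence requires much less than an estimate of the precision matrix. A rough indication of where the correlated variables lie is enough. Under (C5) and with few observations, Theorems 2–4 determine exactly how the gain declines as that indication becomes coarser.

Our results concern first-order asymptotics. The critical value in (2.2) is chosen for the proof and would be very conservative in practice. Unlike Chen, Li and Zhong (2014), we do not treat non-Gaussian data. The lower bound is proved only under (C5), and we do not know whether $\varrho^*$ is optimal when the partial correlations have both signs. The transition at $n_1+n_2\asymp\log p$, where the order can be partly learned, also remains open.

## Appendix: Technical Details

Throughout, $a=\sqrt r$ and $\kappa=\epsilon_0^{-2}$, and $C$ denotes constants not depending on $p$.

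### A.1. Lemmas

**Lemma 1.** Let $\xi^{(1)},\dots,\xi^{(m)}$ be disjoint subvectors of a centred Gaussian vector whose covariance has eigenvalues in $[\epsilon_0,\epsilon_0^{-1}]$. For nonnegative $f_i$ and bounded $g_i$,
$$\mathrm E\prod_if_i(\xi^{(i)})\le\prod_i\{\mathrm Ef_i(\xi^{(i)})^\kappa\}^{1/\kappa},\qquad\mathrm{Var}\sum_ig_i(\xi^{(i)})\le\kappa\sum_i\mathrm{Var}\,g_i(\xi^{(i)}).$$

Proof. By Theorem 1 of Chen, Dafnis and Paouris (2015), the first inequality holds whenever the joint covariance is at most $\kappa$ times its block diagonal part. This is the case here. For the second, centre the $g_i$, take $f_i=e^{bg_i}$, and compare the terms of order $b^2$ as $b\to0$. ∎

Write $Y=\xi+aL\zeta$ with $\xi\sim\mathrm N(0,\Sigma)$. Let $I_k(\cdot)$ be the $k$th indicator in (2.1), and put
$$K_k(t)=\min\{y^T\Sigma^{-1}y:\ y_k=t,\ |y_j|\le u\text{ for }0<|j-k|\le w\}.$$

**Lemma 2.** Assume (C1), (C2) and $a\le1-\sqrt{1-\beta}$. Let $\log w/\log p\to\lambda\le1$, and fix $u>\sqrt\lambda$ and $t>\max(u,a)$. Uniformly in $k$ and $\Sigma$,
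$$\mathrm EI_k(\xi)\le2p^{-K_k(t)},\qquad\mathrm EI_k(Y)-\mathrm EI_k(\xi)\ge p^{-\beta-K_k(t-a)-o(1)}.$$

Proof. The form $y^T\Sigma^{-1}y-y_k^2$ is nonnegative definite. Hence $K_k(t)-t^2$ is even and convex, and so is nondecreasing for $t\ge0$. With $b=(u-a)_+$, it follows that
$$K_k(t)-K_k(t-a)\ge t^2-(t-a)^2>u^2-b^2\ge(\lambda-b^2)_+.\tag{A.1}$$

Let $y$ attain $K=K_k(t)$, and let $V=y^T\Sigma^{-1}\xi/\sqrt K$, which is standard normal. The vector $y$ also minimizes the quadratic form over the convex set in which $y_k=t$ is relaxed to $y_k\ge t$. Therefore $I_k(\xi)=1$ implies $|V|\ge\sqrt KL$. This proves the first bound.

We next bound the probability that signals destroy an isolated exceedance. If $I_k(\xi)=1$ and $I_k(Y)=0$, then either $\zeta_k=1$, or some $j$ in the window has $\zeta_j=1$ and $|\xi_j|\ge bL$. The correlations $r_j=y_j/\sqrt K$ of $V$ with the $\xi_j$ satisfy $\sum_jr_j^2\le\epsilon_0^{-1}$. So only $O(\log^2p)$ of them exceed $1/\log p$ in absolute value. Gaussian tail bounds for $\pm\sqrt KV\pm b\xi_j$ give
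$$\mathrm P(|V|\ge\sqrt KL,\ |\xi_j|\ge bL)\le4p^{-(K+b^2)/(1+|r_j|)}.$$
Using the bound $2p^{-K}$ instead for the exceptional $j$, we obtain
$$\mathrm P\{I_k(\xi)=1,I_k(Y)=0\}\le p^{-\beta-K_k(t)+(\lambda-b^2)_++o(1)}.\tag{A.2}$$

Finally we consider the exceedances that signals create. Let $y^\circ$ attain $K_k(t-a)$ and fix a small $\eta>0$. Redefine $y$ by $y_k=t-a+\eta$ and $y_j=(1-\eta)y_j^\circ$ for $j\ne k$, so that $y^T\Sigma^{-1}y\le K_k(t-a)+C\eta$. Consider the symmetric set
$$B_\zeta=\{z:\ |z_k|<\eta L,\ \ |z_j|\le(u-|y_j|-a\zeta_j)L\text{ for }0<|j-k|\le w\}.$$
If $\zeta_k=1$ and $\xi\in Ly+B_\zeta$, then $I_k(Y)=1$. A change of measure and symmetry give
$$\mathrm P(\xi\in Ly+B_\zeta\mid\zeta)\ge p^{-y^T\Sigma^{-1}y}\,\mathrm P(\xi\in B_\zeta\mid\zeta).$$

We claim that $\mathrm P(\xi\in B_\zeta)\to1$. Only boundedly many $j$ in the window have $|y_j|>\eta$, and these satisfy $u-|y_j|\ge\eta u$. Their constraints, and the constraint at $k$, fail with probability $o(1)$. The remaining constraints fail with probability at most
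$$4w\bigl\{p^{-(u-\eta)^2}+p^{-\beta-(u-\eta-a)_+^2}\bigr\}.$$
This tends to zero for small $\eta$. Indeed $u>\sqrt\lambda$, and if $\lambda\ge\beta$ then $a\le1-\sqrt{1-\beta}\le\sqrt\lambda-\sqrt{\lambda-\beta}$.

Since $B_\zeta$ does not involve $\zeta_k$ and $\eta$ is arbitrary,
$$\mathrm P\{\zeta_k=1,I_k(Y)=1\}\ge p^{-\beta-K_k(t-a)-o(1)}.$$
The difference $\mathrm EI_k(Y)-\mathrm EI_k(\xi)$ is at least this probability, less $p^{-\beta}\mathrm EI_k(\xi)$ and the probability in (A.2). By (A.1), both subtracted terms are of smaller order. ∎

For a finite $A\subset\mathbb Z$ and vectors $y_j\in\mathbb R^d$, let
$$Q_A(y)=\sum_{i,j\in A}(\Gamma_{AA}^{-1})_{ij}\langle y_i,y_j\rangle.$$
If $A\subset A'$, then $Q_A$ is the minimum of $Q_{A'}$ over the additional entries, so $Q_A\le Q_{A'}$. In particular $|y_j|^2\le Q_A(y)$ for $j\in A$.

Under (C4) and (C5), the row sum $\sum_j\omega_{ij}$ is the value at zero of the continuous symbol of $\Omega$, and so is positive. This gives a maximum principle: $(\Omega f)_j>0$ wherever $f\in\ell^2(\mathbb Z)$ attains a positive maximum.

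**Lemma 3.** Assume (C4) and (C5). Let $A\subset A'$ be finite sets not containing $0$.

(a) If $v$ is supported on $A\cup\{0\}$ and $y=\Gamma v$, then $\sum_j\langle v_j,y_j\rangle=Q_A(y)+|v_0|^2/\omega_A$.

(b) If $|y_j|\ge u$ for all $j\in A$, then $Q_A(y)\ge u^2\mathrm{cap}(A)$.

(c) If $A'\setminus A\subset\{|j|>R\}$, then $\omega_{A'}/\omega_A\le1+o(1)$ as $R\to\infty$, uniformly in $A$ and $A'$.

Proof. For (a) it suffices to take $d=1$. Then $y_j=\mathrm{Cov}(v^T\xi,\xi_j)$ for $\xi\sim\mathrm N(0,\Gamma)$. The identity splits $\mathrm{Var}(v^T\xi)$ into the variance of its projection on $(\xi_j)_{j\in A}$ and the variance of the residual.

The matrix $S=I-\Omega/\omega$ is nonnegative, with row sums $b<1$. Hence, for $B=\mathbb Z\setminus A$, the matrix $\Omega_{BB}^{-1}=\omega^{-1}\sum_mS_{BB}^m$ is nonnegative. It follows that
$$M=\Gamma_{AA}^{-1}=\Omega_{AA}-\Omega_{AB}\Omega_{BB}^{-1}\Omega_{BA}$$
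has nonpositive off-diagonal entries. Let $f\in\ell^2(\mathbb Z)$ satisfy $f=1$ on $A$ and $\Omega f=0$ on $B$. The maximum principle gives $f\le1$, and then $M\mathbf 1=(\Omega f)_A\ge0$. Part (b) follows from
$$Q_A(y)=\sum_i(M\mathbf 1)_i|y_i|^2+\sum_{i<j}|M_{ij}|\,|y_i-y_j|^2.$$

For (c), note that $1/\omega_A=\omega^{-1}\sum_m(S_{BB}^m)_{00}$. The terms with $m\le R/q$ are the same for $A$ and $A'$. Since $\omega_{A'}\le\omega$, we get $\omega_{A'}/\omega_A\le1+b^{R/q}/(1-b)$. ∎

**Lemma 4.** Under (C4) and (C5), $J_u^{-1}(s)=\int_0^s\{4\Psi_{u^2}(x)\}^{-1/2}dx$.

Proof. For $u=0$ we have $\Psi_0(x)=\omega x$, and the claim is immediate. Let $u,t>0$, let $y$ be the unique minimizer in (3.1), and put $v=\Omega y$. Taking absolute values of the entries does not increase $y^T\Omega y$, so $y\ge0$. The set $A_0=\{j\ne0:y_j=u\}$ is finite. Optimality gives $v_j\le0$ on $A_0$ and $v_j=0$ outside $A_0\cup\{0\}$.

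The function $J_u$ is convex, and changing only $y_0$ shows that $J_u(t+b)\le J_u(t)+2bv_0+\omega b^2$. Hence $J_u'(t)=2v_0>0$. By Lemma 3(a),
$$J_u(t)=u^2\mathrm{cap}(A_0)+v_0^2/\omega_{A_0}.$$
We show that, for every $A$,
$$J_u(t)\le u^2\mathrm{cap}(A)+v_0^2/\omega_A.\tag{A.3}$$
Together these give $J_u'(t)^2=4\Psi_{u^2}\{J_u(t)\}$, which proves the lemma.

Choose $\tilde v$ supported on $A\cup\{0\}$, with $\tilde v_0=v_0$, such that $\tilde y=\Gamma\tilde v$ equals $u$ on $A$. By Lemma 3(a), the right side of (A.3) is $\tilde y^T\Omega\tilde y$. The difference $f=\tilde y-y$ satisfies $f\ge0$ on $A$, $\Omega f\ge0$ off $A$, and $(\Omega f)_0=0$. The maximum principle, applied to $-f$, gives $f\ge0$.

Obtain $\hat y$ from $y$ by replacing $y_0$ with
$$y_0-v_0/\omega=-\sum_{j\ne0}\omega_{0j}y_j/\omega\le u.$$
Then $\Omega\hat y\ge0$. It vanishes at $0$, it equals $-v_0\omega_{j0}/\omega$ outside $A_0\cup\{0\}$, and on $A_0$ the sequence $\hat y$ attains its maximum. Therefore
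$$\tilde y^T\Omega\tilde y-y^T\Omega y\ge2f^T\Omega y=2f^T\Omega\hat y\ge0,$$
which is (A.3). ∎

From now on, $e$ is a unit vector in $\mathbb R^d$ and $W=\{j:|j|\le R+q\}$. For $x\in(\mathbb R^d)^W$, let $x^-$ be $x$ with $x_0$ replaced by $x_0-ae$. The next lemma shows how well a local configuration containing a signal can be explained as noise, if its small entries may be changed freely.

**Lemma 5.** Assume (C4) and (C5). Fix $u\ge0$ and $a'>a$, and let $\Theta(s)=J_u\{J_u^{-1}(s)+a'\}$. There is an $R$, not depending on $d$, with the following property. For every $x\in(\mathbb R^d)^W$ there are $h\in[0,u]$, $H\subset\{|j|\le R\}$ and $x'\in(\mathbb R^d)^W$ such that
$$x_j'=x_j\ \ (j\notin H),\qquad|x_j|,|x_j'|\le h\ \ (j\in H),\qquad\max\{Q_W(x'),h^2\}\le\Theta\{Q_W(x^-)\}.$$

Proof. Let $s=Q_W(x^-)$. Since $\Psi_{u^2}(z)\ge z$, Lemma 4 gives $\Theta(s)\ge(\sqrt s+a)^2$. If $\sqrt s+a\le u$, take $h=\sqrt s+a$, $H=\{0\}$ and $x'=x^-$.

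Otherwise take $h=u$, so that $h^2\le\Theta(s)$, and take $H=\{j:0<|j|\le R,\ |x_j|\le u\}$. For $0\le b\le a$, let $F(b)$ be the minimum of $Q_W(y)$ subject to
$$y_0=x_0-(a-b)e,\qquad|y_j|\le u\ \ (j\in H),\qquad y_j=x_j\ \ (j\notin H\cup\{0\}).$$
Then $F(0)\le s$. Let $y$ be the minimizer at $b$, and put $v=\Gamma_{WW}^{-1}y$. As in Lemma 4, $F$ is convex and $F'(b)=2\langle v_0,e\rangle$.

Put $A=\{j:0<|j|\le R,\ |y_j|\ge u\}$ and $A'=A\cup\{j\in W:|j|>R\}$. By optimality, $v$ vanishes outside $A'\cup\{0\}$. Lemma 3 now gives, for large $R$,
$$|v_0|^2=\omega_{A'}\{F(b)-Q_{A'}(y)\}\le(a'/a)^2\omega_A\{F(b)-u^2\mathrm{cap}(A)\}\le(a'/a)^2\Psi_{u^2}\{F(b)\}.$$
By Lemma 4, the continuous function $J_u^{-1}\{F(b)\}$ has derivative at most $a'/a$ wherever it is positive. Hence $F(a)\le\Theta(s)$, and we take $x'$ to be the minimizer at $b=a$. ∎

We next show that shuffling does allow small entries to be changed. Let $d=o(\log p)$. Under $\mathrm P_0$, let $Z_1,\dots,Z_p\in\mathbb R^d$ be formed from $d$ independent centred Gaussian sequences with covariance $\Gamma$. Under $\mathrm P_k$, the vector $aLe$ is added to $Z_k$. Divide $\{1,\dots,p\}$ into consecutive blocks with lengths between $\tau/3$ and $\tau$. Let $\mathcal S$ be the class of functions $\varphi(Z)\in[0,1]$ that are invariant under permutations within the blocks.

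Call $k$ *interior* if $k+W\subset\{1,\dots,p\}$. For interior $k$ and $c\in(\mathbb Z^d)^W$, define the cell
$$T_k(c)=\{Z_{k+j}\in c_j+[-\tfrac12,\tfrac12)^d\text{ for all }j\in W\}.$$
It has unit volume and diameter $o(L)$, and the Gaussian normalizing constant is $e^{O(d)}$. So, uniformly over $\|c\|\le CL$ and throughout the cell, the density of $(Z_{k+j})_{j\in W}$ is
$$p^{-Q_W(c/L)+o(1)}\ \text{ under }\mathrm P_0,\qquad p^{-Q_W\{(c/L)^-\}+o(1)}\ \text{ under }\mathrm P_k.\tag{A.4}$$
By (C5), the likelihood ratio $\Lambda_k=d\mathrm P_k/d\mathrm P_0$ depends only on $Z_{k-q},\dots,Z_{k+q}$. It is therefore the ratio of these two densities.

**Lemma 6.** Assume (C4) and (C5), and let $\log\tau/\log p\to\lambda$. Fix $u\ge0$ and $\eta>0$ with $u^2+\eta<\lambda$. Let $h\in[0,u]$ and $w=\lceil p^{h^2+\eta}\rceil$. Suppose that $c$ and $c'$ have norms at most $CL$, agree outside a set $H\subset\{|j|\le R\}$, and satisfy $|c_j|,|c_j'|\le hL+\sqrt d$ on $H$. Then, for large $p$ and each interior $k$, there is a function $g_k$ of $\{Z_j:|j-k|\le3w\}$ such that
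$$0\le g_k\le p^{Q_W(c'/L)-Q_W\{(c/L)^-\}+o(1)}\,I_{T_k(c')},$$
$$\bigl|\mathrm E_k(\varphi I_{T_k(c)})-\mathrm E_0(\varphi g_k)\bigr|\le p^{-2}\quad\text{for all }\varphi\in\mathcal S.$$
The bounds are uniform in $h,c,c'$ and $k$.

Proof. *Step 1: a supply of uniform points.* At most two blocks meet $k+H$. In each of them choose $\lfloor w/(2q+1)\rfloor$ sites, called donors. We require their $q$-neighbourhoods to lie in the block and within distance $3w$ of $k$, and to be disjoint from one another and from $k+W$. This is possible because $w\to\infty$ and $w=o(\tau)$. Given all the other sites, the donors are independent. Donor $j$ then has a density $f_j$ of the form $\mathrm N(m_j,I_d/\omega)$, where $m_j$ is a linear function of its $q$-neighbours.

Consider the unit cubes centred at lattice points of norm at most $hL+\sqrt d$. Call the union $D$ of two such cubes sharing a face a *link*. A ball of radius $CL$ in dimension $m=o(L^2)$ contains at most
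$$(C'L^2/m)^{m/2}=p^{o(1)}\tag{A.5}$$
lattice points, by comparison of volumes. Hence there are $p^{o(1)}$ links.

Independently given $Z$, give each donor $j$ at most one mark, choosing the mark $D$ with probability
$$s_{jD}=\frac{I(Z_j\in D)\,\inf_Df_j}{2d\,f_j(Z_j)}.$$
This is legitimate because a point lies in at most $2d$ links. We have $\mathrm Es_{jD}=d^{-1}\mathrm E\inf_Df_j$. Except with probability $p^{-2}$, we have $|m_j|\le CL$, and then $\inf_Df_j\ge p^{-o(1)}\int_Df_j$. Hence
$$\mathrm Es_{jD}\ge p^{-o(1)}\{\mathrm P_0(Z_j\in D)-p^{-2}\}\ge p^{-h^2-o(1)}.$$

The number $N_D$ of marks $D$ in either block thus has mean at least $p^{\eta-o(1)}$. Lemma 1, applied to the disjoint neighbourhoods, gives
$$\mathrm Ee^{-N_D}=\mathrm E\prod_j\{1-(1-e^{-1})s_{jD}\}\le\exp\{-\mathrm EN_D/(2\kappa)\}.$$
Let $G$ be the event that $N_D\ge p^{\eta/2}$ for every link and each of these blocks. Then $\mathrm P_0(G^c)$ is smaller than every power of $p$. It equals $\mathrm P_k(G^c)$, since the marks do not involve $Z_k$.

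Let $\mathcal F$ be generated by the marks and by the values at all sites other than the marked donors and $k+H$. The product $f_j(Z_j)s_{jD}$ is constant for $Z_j\in D$, and neither $f_j$ nor $s_{jD}$ involves $Z_{k+H}$. Thus, under $\mathrm P_0$ and given $\mathcal F$, the marked donors are uniform on their links, and are independent of each other and of $Z_{k+H}$. By the Markov property, the conditional density $\psi$ of $Z_{k+H}$ is its density given $Z_{k+(W\setminus H)}$.

Let $U$ record, for each block, the unordered collection of values at the marked donors and at $k+H$. Every $\varphi\in\mathcal S$ is determined by $\mathcal F$ and $U$.

*Step 2: moving a point along the links.* Let $\nu_c$ be the conditional law of $U$ when the $Z_{k+j}$, $j\in H$, are replaced by independent uniform points in the cubes centred at the $c_j$. We claim that on $G$, for every measurable set $B$,
$$\nu_c(B)\le2\nu_{c'}(B)+\delta,\tag{A.6}$$
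where $\delta$ is smaller than every power of $p$.

First move one of these points from one cube of a link $D$ to the other. Pool it with the $N_D$ donors marked $D$ in its block. The number of pooled points in the first cube changes from $V+1$ to $V$, where $V\sim\mathrm{Binomial}(N_D,1/2)$. Given this number, the law of $U$ is the same before and after the move. Now
$$\frac{\mathrm P(V+1=i)}{\mathrm P(V=i)}=\frac i{N_D-i+1}\le1+CN_D^{-1/3}\quad\text{for }i\le N_D/2+N_D^{2/3}+1.$$
By Hoeffding's inequality, larger values of $V+1$ have probability at most $\exp(-2N_D^{1/3})$. So one move costs a factor $1+Cp^{-\eta/6}$ and an additive term $\exp(-2p^{\eta/6})$.

Each $c_j$ can be joined to $c_j'$, through the origin, by at most $2\sqrt d(hL+\sqrt d)=O(\log p)$ links. Chaining these moves proves (A.6).

*Step 3: construction of $g_k$.* Work on $G$ and on the event that the $Z_{k+j}$, $j\in W\setminus H$, lie in their prescribed cubes. Both events belong to $\mathcal F$. Let $\psi_*\le1$ be the infimum of $\psi$ on the product of the cubes at $c'_j$, $j\in H$. By (A.4), we have $\Lambda_k\psi\le\vartheta\psi_*$ on the product of the cubes at $c_j$, $j\in H$, where
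$$\vartheta=p^{Q_W(c'/L)-Q_W\{(c/L)^-\}+o(1)}$$
is nonrandom. Define the measures
$$\chi(B)=\mathrm E_0\{\Lambda_kI_{T_k(c)}I(U\in B)\mid\mathcal F\},\qquad\chi'(B)=\mathrm P_0\{T_k(c'),\,U\in B\mid\mathcal F\}.$$
Then $\chi\le\vartheta\psi_*\nu_c$ and $\chi'\ge\psi_*\nu_{c'}$. By (A.6), $\chi(B)\le2\vartheta\chi'(B)+\vartheta\delta$ for all $B$. Hence the measure $\tilde\chi=\chi\wedge(2\vartheta\chi')$ differs from $\chi$ by a total mass of at most $\vartheta\delta$.

Set
$$g_k=\mathrm E_0\Bigl\{I_GI_{T_k(c')}\frac{d\tilde\chi}{d\chi'}(U)\Bigm|Z\Bigr\},$$
where the expectation is over the marks. Everything in this construction involves only sites within distance $3w$ of $k$, and $0\le g_k\le2\vartheta I_{T_k(c')}$. For $\varphi\in\mathcal S$, the two expectations in the lemma differ by at most $\vartheta\delta+\mathrm P_k(G^c)\le p^{-2}$. ∎

### A.2. Proofs of Theorems 1 and 2

We first show that any count $N$ in (2.2) satisfies, under either hypothesis,
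$$\mathrm{Var}\,N\le3\kappa\,\mathrm EN,\qquad\text{and hence}\qquad\mathrm E(\sqrt N-\sqrt{\mathrm EN})^2\le3\kappa.\tag{A.7}$$
Generate each $\zeta_j$ from an independent standard normal variable, so that Lemma 1 applies to functions of $(\xi,\zeta)$. For $w=0$, (A.7) is then immediate. For $w\ge1$, divide the indices into intervals of length $w$. Since $u<t$, each interval contributes zero or one to $N$. Its contribution depends only on that interval and the two adjacent ones. Applying Lemma 1 to every third interval gives (A.7).

Under $H_0$ the two counts in (2.2) have the same mean, and $|\mathcal G|=O(\log^3p)$. By (A.7) and Markov's inequality, the size is $O(1/\log p)$. This proves Theorem 1(a).

For the power, let $m_0$ and $m_1$ be the means of $N(Y^*;t,u,w)$ and $N(Y;t,u,w)$ under $H_1$. By (A.7), it suffices to find a triple in $\mathcal G$ for which $\sqrt{m_1}-\sqrt{m_0}$ exceeds a positive power of $p$. This holds if, for fixed $s_0$ and $s_1$,
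$$m_0\le p^{(1-s_1)_++o(1)},\qquad m_1-m_0\ge p^{1-\beta-s_0-o(1)},\qquad1-\beta-s_0>\tfrac12(1-s_1)_+.\tag{A.8}$$
Any fixed dyadic rationals $0<u<t\le2$ belong to the grid for large $p$.

If $r>\varrho(\beta)$, take $w=0$ and a dyadic $t$ close to $\min(2a,1)$. Normal tail estimates give (A.8) with $s_0=(t-a)_+^2$ and $s_1=t^2$. We may therefore assume $r\le\varrho(\beta)$, which implies $a\le1-\sqrt{1-\beta}$.

Let $J(t)=\omega t^2$ for Theorem 1(b), and $J=J_{\sqrt\lambda}$ for Theorem 2. By the assumption on $r$ and continuity, there is an $s\in(0,1-\beta)$ such that $t=J^{-1}(s)+a$ satisfies $J(t)>2s+2\beta-1$. Then $a<t\le1$ and
$$1-\beta-J(t-a)>\tfrac12\{1-J(t)\}_+.\tag{A.9}$$
Moreover $t>\sqrt\lambda$. Otherwise (3.2) would give $J(z)=z^2$ on $[0,t]$, and then $a>\sqrt{2s+2\beta-1}-\sqrt s\ge\sqrt{\varrho(\beta)}$.

Move $t$ slightly so that it is dyadic. Let $w$ be the least power of two with $w\ge2\tau+\log p$, and take a dyadic $u\in(\sqrt\lambda,t)$. The window of $k$ contains every $j$ with $0<|\pi(j)-\pi(k)|\le\log p$. We claim that for $z\in\{t-a,t\}$, and for all but $O(\log p)$ indices $k$, $K_k(z)$ is arbitrarily close to $J(z)$ if $u$ is close to $\sqrt\lambda$ and $p$ is large. Lemma 2 and (A.9) then give (A.8).

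For Theorem 1(b), the entries $\omega_{ij}$ of $\Gamma^{-1}$ obey the same polynomial bound as those of $\Gamma$, with a different constant (Jaffard, 1990; Hall and Jin, 2010, Section 3.2). Let $y$ attain $K_k(z)$; its norm is bounded. Expanding the quadratic form gives
$$0\le\omega_{\pi(k)\pi(k)}z^2-K_k(z)\le2z\sum_{j\ne k}|\omega_{\pi(k)\pi(j)}|\,|y_j|\le Cu+o(1).$$
This proves the claim in that case.

For Theorem 2, let $y$ attain $J_u(z)$. Translating $y$ to $\pi(k)$ and restricting it to $\{1,\dots,p\}$ shows that $K_k(z)\le J_u(z)$. The set $A_0=\{j\ne0:|y_j|=u\}$ is finite. By the optimality conditions, the minimum in (3.1) is unchanged if the ceiling is imposed only on $A_0$. Hence $K_k(z)\ge J_u(z)$ whenever $A_0\subset[-\log p,\log p]$ and $\pi(k)+A_0\subset\{1,\dots,p\}$. For large $p$ this excludes only boundedly many $k$. Continuity of $J_u(z)$ in $u$ completes the proof. ∎

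### A.3. Proof of Theorem 3

*Reduction to one signal.* For part (a), let $d=n_1+n_2$. Let $e\in\mathbb R^d$ be the unit vector with entries $\sqrt n/n_1$ for the first sample and $-\sqrt n/n_2$ for the second. Since the pooled mean is zero, the $d$ observations on variable $i$ have mean $aL\zeta_ie$. For part (b), project these $d$-vectors on the span of $e$ and the coefficient vectors of the given combinations, and let $d$ be the dimension of that span.

In both cases $d=o(\log p)$. The data are $(Z_{\pi(i)})_{i\le p}$, where $Z$ has law $\mathrm P_0$ under $H_0$. Under $H_1$, the vector $aLe$ is added at each site independently with probability $p^{-\beta}$. Every permutation within the blocks is admissible in (C3), and averaging a test over these permutations gives a function $\varphi\in\mathcal S$. It suffices to show that $\mathrm E_{H_1}\varphi-\mathrm E_0\varphi\to0$ uniformly over $\mathcal S$. Put
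$$\Delta=\sup_{\varphi\in\mathcal S}\Bigl|\frac1p\sum_{k=1}^p\mathrm E_k\varphi-\mathrm E_0\varphi\Bigr|.$$

Averaging $\varphi$ over the addition of one uniformly placed signal gives another member of $\mathcal S$. By telescoping, $m$ independently placed signals change the mean of $\varphi$ by at most $m\Delta$. Their positions are distinct except with probability at most $m^2/p$. Taking $m\sim\mathrm{Binomial}(p,p^{-\beta})$ and using $\beta>1/2$, we get
$$|\mathrm E_{H_1}\varphi-\mathrm E_0\varphi|\le p^{1-\beta}\Delta+o(1).\tag{A.10}$$

*Choice of constants.* If $\lambda=0$, let $u=0$. Otherwise, use continuity to choose $u\in(0,\sqrt\lambda)$ with $r<\varrho^*(\beta,u^2)$. Fix $a'$ with $a<a'<\sqrt{\varrho^*(\beta,u^2)}$, and take $\Theta$ and $R$ from Lemma 5. By (3.3), $\Theta(s)<2s+2\beta-1$ for $0\le s\le1-\beta$. Hence, by compactness, there is a $\delta_0\in(0,\beta)$ such that
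$$s+\tfrac12\{1-\Theta(s)\}_+\ge1-\beta+\delta_0\qquad(0\le s\le1).\tag{A.11}$$
Fix $\eta\in(0,\delta_0)$, with $u^2+\eta<\lambda$ if $\lambda>0$.

*Decomposition into cells.* The indices $k$ that are not interior contribute $O(1/p)$ to $\Delta$. So do the cells with $\|c\|>CL$, by a chi-squared tail bound, if $C$ is large. By (A.5) there remain $p^{o(1)}$ values of $c$. For each of them we bound
$$\Delta(c)=\frac1p\Bigl|\sum_k\bigl[\mathrm E_k(\varphi I_{T_k(c)})-\mathrm P_k\{T_k(c)\}\mathrm E_0\varphi\bigr]\Bigr|,$$
where the sum is over interior $k$. Let $x=c/L$ and $s=Q_W(x^-)$. By (A.4),
$$\Delta(c)\le p^{-s+o(1)}.\tag{A.12}$$
This will suffice for $s>1$.

For $s\le1$, take $h$, $H$ and $x'$ from Lemma 5, and round $Lx'$ to a lattice point $c'$. Then $\|c'\|=O(L)$ and $s':=Q_W(c'/L)\le\Theta(s)+o(1)$. Let $w=\lceil p^{h^2+\eta}\rceil$ and take $g_k$ from Lemma 6. If $\lambda=0$, then $c'=c$, and $g_k=\Lambda_kI_{T_k(c)}$ has the properties stated in that lemma. Applying these properties to $\varphi$ and to the constant function one yields
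$$\Delta(c)\le\frac1p\Bigl|\mathrm{Cov}_0\Bigl(\varphi,\sum_kg_k\Bigr)\Bigr|+\frac2{p^2}\le\frac1p\Bigl\{\mathrm{Var}_0\sum_kg_k\Bigr\}^{1/2}+\frac2{p^2}.\tag{A.13}$$

*The variance.* Divide the indices into at most $2p/w$ consecutive intervals $B$ of length $w$, the last possibly shorter. The sums $\sum_{k\in B}g_k$ over every seventh interval depend on disjoint sets of sites. By Lemma 1,
$$\mathrm{Var}_0\sum_kg_k\le7\kappa\sum_B\mathrm E_0\Bigl(\sum_{k\in B}g_k\Bigr)^2\le p^{2s'-2s+o(1)}\sum_B\mathrm E_0\Bigl(\sum_{k\in B}I_{T_k(c')}\Bigr)^2.$$
Each indicator has mean $p^{-s'+o(1)}$ and involves $|W|$ consecutive sites. A second application of Lemma 1 bounds the last expectation by $p^{o(1)}(w^2p^{-2s'}+wp^{-s'})$. Since $h^2\le\Theta(s)$, it follows that
$$\mathrm{Var}_0\sum_kg_k\le p^{1-2s+o(1)}(w+p^{s'})\le p^{1-2s+\Theta(s)+\eta+o(1)}.$$

Combining this with (A.12) and (A.13), we obtain for $s\le1$
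$$\Delta(c)\le p^{-s-\{1-\Theta(s)\}_+/2+\eta/2+o(1)}+2p^{-2}.$$
All the bounds are uniform in $c$ and $\varphi$. By (A.11), summing over $c$ gives $\Delta\le p^{\beta-1-\delta_0/2+o(1)}$. The right side of (A.10) therefore tends to zero. ∎

### A.4. Proof of Theorem 4

Formula (4.1) follows from (3.3) and Lemma 4. If $\lambda\ge\rho^2$, then (3.2) gives $J_{\sqrt\lambda}(t)=t^2$ on $[0,1]$, so $\varrho^*(\beta,\lambda)=\varrho(\beta)$.

The ratio $\Psi_\lambda(x)/x$ is nondecreasing and at least one. If $\beta\ge3/4$ and $s\le1-\beta$, then $2s+2\beta-1\ge4s$, so $\Psi_\lambda(2s+2\beta-1)\ge4\Psi_\lambda(s)$. The integral in (4.1) is thus nonincreasing in $s$, and its minimum is at $s=1-\beta$.

If in addition $\lambda<\rho^2$, then $J_{\sqrt\lambda}^{-1}(1)<1$ by (3.2). By Lemma 4, $\Psi_\lambda(x)>x$ for some $x<1$, and hence for all larger $x$. The integral over $[1-\beta,1]$ is then strictly less than $1-\sqrt{1-\beta}$. ∎
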